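# How much mass can lie near an optimal K-means boundary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and von Luxburg bounded clustering instability by the probability mass in a tube of width γ around the optimal cluster boundary. We study how large this mass can be for Euclidean K-means. If the optimal centers in $\mathbb R^d$ have minimal distance Δ, the mass is at most $6\min(d,K-1)\,\gamma/\Delta$ for every distribution with finite variance, and this is sharp up to a constant.

For clusters of radius at most ρΔ in unrestricted dimension, the worst-case factor in front of γ/Δ changes abruptly at two values of ρ. It has order $\log K$ at $\rho=1/2$ and order $K$ for $\rho\ge1/\sqrt2$. For fixed ρ in between, it is at most
$$\exp\Big((2+o(1))\sqrt{\ln K\,\ln(1/\alpha)}\Big),\qquad \alpha=\frac1{2\rho^2}-1.$$
Distributions built from quadratic phases attain this exponent, including the constant 2, whenever $\alpha^{-2}$ is a prime. We deduce instability bounds without a tube term, given control of the boundary fluctuations, and show that the linear dependence on K is necessary in dimension K.

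## 1 Introduction

Stability methods judge a clustering by how little it changes between samples. When the objective function has a unique minimizer, the changes vanish as the sample grows (Ben-David et al., 2006), so one has to ask what governs their size. For smooth distributions, Shamir and Tishby (2008) express the rescaled instability of K-means as an integral over the cluster boundaries. Ben-David and von Luxburg (2008) give a bound which needs no smoothness. If the empirical boundary stays within distance γ of the optimal one with probability $1-\delta$, the instability is at most $2\delta+2P(T_\gamma)$, where $T_\gamma$ is the γ-tube around the optimal boundary.

This bound treats the tube mass as a free parameter, which may be large because the boundary is dense or because it is long. But the boundary is chosen by minimizing the cost. Points close to it can change cluster almost for free, and if there are many of them, moving them lowers the cost. So optimality limits the tube mass, and the limit tells us how far the stability bound can be made independent of the distribution.

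It is classical that an optimal boundary has mass zero (Graf and Luschgy, 2000, Theorem 4.2). The closest quantitative result we know is due to Levrard (2018, Proposition 4 and Corollary 1). He treats each pair of clusters separately and obtains $P(T_\gamma)\le 8K\gamma/\Delta$ for small γ, for bounded distributions satisfying a continuity condition. Here Δ is the minimal distance between centers. His motivation is the margin condition of Levrard (2015), under which a sufficiently small linear bound gives fast quantization rates.

We first show that the factor K is necessary in high dimension and can be replaced by d in low dimension. Our main results concern the geometry that makes the factor large. Suppose that every point lies within ρΔ of its center. In unrestricted dimension, the largest possible value of $\Delta P(T_\gamma)/\gamma$ behaves as follows for fixed ρ and $K\to\infty$.

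| Radius | Worst case |
|---|---|
| $\rho<1/2$ | bounded (trivially) |
| $\rho=1/2$ | $\Theta(\log K)$ |
| $1/2<\rho<\rho_0$ | between $\exp((\log K)^{\Omega(1)})$ and $\exp(O(\sqrt{\log K}))$ |
| $\rho_0\le\rho<1/\sqrt2$ | $\exp(\Theta(\sqrt{\log K}))$ |
| $\rho\ge1/\sqrt2$ | $\Theta(K)$ |

Here $\rho_0=(2+\sqrt2)^{-1/2}\approx0.541$. For infinitely many radii in the fourth row we determine the constant in the exponent.

Below radius $\Delta/\sqrt2$, a boundary point sees its two centers at an obtuse angle. A heavy tube requires the directions from each center to its boundary points to be spread over many dimensions. We show that these two properties can hold together only if there are very many centers. This is a constraint on the whole configuration, and we detect it by counting closed walks between clusters.

## 2 Notation and ingredients

### 2.1 General setup

Let $K\ge2$, and let P be a distribution on $\mathbb R^d$ with finite second moment and at least K support points. Let $c=(c_1,\dots,c_K)$ be a global minimizer of
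$$Q(c)=\int\min_i\|x-c_i\|^2\,dP(x).$$
It need not be unique. Write $i(x)$ for the index of the nearest center, with ties broken by a fixed rule, and $p_i$ for the mass of cluster i. The centers are distinct, and each is the mean of its cluster (Graf and Luschgy, 2000, Theorem 4.1). Put
$$\Delta=\min_{i\ne j}\|c_i-c_j\|,\qquad \kappa=\min(d,K-1).$$

The distance from x to the Voronoi boundary is
$$h(x)=\min_{j\neq i(x)}\frac{\|x-c_j\|^2-\|x-c_{i(x)}\|^2}{2\|c_j-c_{i(x)}\|}.$$
Let $j(x)$ be the smallest index attaining the minimum, and let $r(x)=\|c_{j(x)}-c_{i(x)}\|$. We say that x *involves* the indices $i(x)$ and $j(x)$. Define
$$T_\gamma=\{x:h(x)\le\gamma\},\qquad N_\rho=\{x:\|x-c_{i(x)}\|\le\rho\Delta\}.$$
The clusters have *radius at most* ρΔ if $P(N_\rho)=1$. Our main quantity is
$$\Lambda(K,\rho)=\sup\ \frac{\Delta}{\gamma}\,P(T_\gamma\cap N_\rho),$$
where the supremum runs over all dimensions, distributions, optimal centers and $\gamma>0$. Upper bounds on Λ thus apply to every distribution. All our lower bounds on Λ will have $P(N_\rho)=1$.

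For $\rho<1/2$, the set $T_\gamma\cap N_\rho$ is empty unless $\gamma\ge(1/2-\rho)\Delta$. Hence $\Lambda(K,\rho)\le(1/2-\rho)^{-1}$.

### 2.2 What optimality says about the tube

The following inequality is a finite version of the nonnegativity of the Hessian computed by Pollard (1982).

**Proposition 1 (Moving the centers)** *For all $\eta_1,\dots,\eta_K\in\mathbb R^d$,*
$$\int\Big(\|x-c_{i(x)}-\eta_{i(x)}\|^2-\|x-c_{j(x)}-\eta_{j(x)}\|^2\Big)_+dP(x)\le\sum_ip_i\|\eta_i\|^2 .$$

*Proof.* Move each $c_i$ by $\eta_i$ and keep all labels. Since the centers are means, the cost rises by the right side. Now give x the label $j(x)$ whenever this is cheaper. The cost falls by the left side, and it cannot end below $Q(c)$. ∎

Fix γ and ρ, and assume that $M=P(T_\gamma\cap N_\rho)>0$. Set
$$L=\rho\Delta+2\gamma,\qquad m=\frac{ML}{12\gamma},\qquad\text{so that}\qquad \frac{\Delta M}{\gamma}\le\frac{12m}{\rho}.\tag{1}$$
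The squared distances from x to its two centers differ by $2r(x)h(x)$, and the distances sum to at least $r(x)$. So the distances differ by at most $2h(x)$. On $T_\gamma\cap N_\rho$, both are therefore at most L, and $r(x)\le2L$.

**Proposition 2 (Heavy tubes are spread out)** *There is a set $E\subset T_\gamma\cap N_\rho$ of positive mass with the following property. Let $E_i$ consist of the points of E that involve i, and let $W_i=P(E_i)$. For every i, every unit vector u and every $\tau>0$,*
$$P\big(x\in E_i:\ |\langle x-c_i,u\rangle|\ge\tau L\big)\le\frac{W_i}{m\tau^2}.\tag{2}$$

*Proof.* Start with $E=T_\gamma\cap N_\rho$. While some index has $0<W_i<Mp_i$, delete $E_i$ from E. Each index is used at most once, so less than M is deleted in total. At the end, every i has $W_i=0$ or $W_i\ge Mp_i$. Only the second case needs an argument.

Let S be the set in (2). Apply Proposition 1 twice, moving only $c_i$, by $su$ and by $-su$, where $s=4\gamma/\tau$. For each $x\in S$, whether $i=i(x)$ or $i=j(x)$, one of the two integrands is at least
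$$2s\tau L-2r(x)h(x)-s^2\ge4L\gamma-s^2.$$
Adding the two inequalities gives
$$4L\gamma P(S)\le s^2\big(P(S)+2p_i\big)\le 3s^2W_i/M,$$
which is (2). ∎

## 3 Upper bounding the mass in γ-tubes

### 3.1 Clusters of arbitrary radius

Without a restriction on the radius, it suffices to move all centers by the same random vector.

**Theorem 3 (Universal tube bound)** *For every $\gamma>0$, we have $P(T_\gamma)\le6\kappa\gamma/\Delta$.*

*Proof.* Let G be a standard Gaussian vector in the span of the differences $c_i-c_j$. This space has dimension at most κ. Take $\eta_i=2\gamma G$ for all i in Proposition 1. The right side has expectation at most $4\gamma^2\kappa$.

The integrand at x is $2r(x)(2\gamma Z_x-h(x))_+$, where $Z_x$ is a standard normal variable. Since $\mathbb E(2Z_x-1)_+=0.395\ldots>1/3$, its expectation is at least $2\Delta\gamma/3$ on $T_\gamma$. ∎

### 3.2 Clusters of radius Δ/2

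At this radius, points of the tube lie close to the segments joining the centers. We use an argument in the style of Assouad (1983). A center observed with Gaussian noise can be located to within $O(\Delta\sqrt{\log K})$, but it cannot be reliably distinguished from a neighbor.

**Theorem 4 (Logarithmic bound)** *There is an absolute constant C with $\Lambda(K,1/2)\le C\ln K$.*

*Proof.* Put $R=\sqrt{2\ln(20K)}$ and $\tau=1/(64R)$. If $\gamma>\tau^2\Delta$, then $\Delta M/\gamma\le\tau^{-2}$ and we are done. So assume $\gamma\le\tau^2\Delta$. Then $L\le\Delta$. Take E from Proposition 2.

Let G be standard Gaussian in $\mathbb R^d$, and set
$$Y_k=c_k+2\Delta G,\qquad U_k=c_{i(Y_k)}-c_k.$$
If $i(Y_k)=l\ne k$, then $\|U_k\|\le4\Delta\langle G,(c_l-c_k)/\|c_l-c_k\|\rangle$. By a union bound, $\|U_k\|\le4\Delta R$ with probability at least $19/20$.

Fix $x\in E$ and write $i=i(x)$, $j=j(x)$, $r=r(x)$ and $e=(c_j-c_i)/r$. Since $r\le2\Delta$, the laws of $Y_i$ and $Y_j$ have total variation distance at most $r/(2\Delta\sqrt{2\pi})<0.4$. Apply this to the set of y for which $c_{i(y)}$ lies on $c_j$'s side of the bisector of $c_i$ and $c_j$. We obtain
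$$\sum_{k\in\{i,j\}}\Pr\big(|\langle U_k,e\rangle|\ge\Delta/2,\ \|U_k\|\le4\Delta R\big)\ge0.6-0.1=\tfrac12.\tag{3}$$

For $k\in\{i,j\}$, the component of $x-c_k$ along e has length at least $\Delta/2-\gamma\ge\Delta/4$. The orthogonal component is the same for both k. Its squared length is at most $\Delta^2/4-(\Delta/2-\gamma)^2\le\Delta\gamma$. On the event in (3), therefore,
$$\Big|\Big\langle x-c_k,\frac{U_k}{\|U_k\|}\Big\rangle\Big|\ge\frac{\Delta}{32R}-\sqrt{\Delta\gamma}\ge\tau\Delta\ge\tau L.$$

Integrate (3) over E and use (2) for each fixed G. This gives
$$\frac{P(E)}2\le\sum_k\frac{W_k}{m\tau^2}=\frac{2P(E)}{m\tau^2}.$$
Thus $m\le4\tau^{-2}$, and (1) finishes the proof. ∎

### 3.3 Clusters of radius below Δ/√2

The next proposition is the main step. It compares closed walks of lengths $2k$ and $2k+2$, an idea we take from the work of Janzer (2020) on rainbow cycles. The trace identity in Step 3 is related to the sum rules of Harrell and Stubbe (1997).

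**Proposition 5 (Spread-out obtuse graphs are large)** *Let $\alpha,\beta\in(0,1)$ and $a,b>0$ satisfy $b^2<a(1-\beta)$. Consider a nonempty graph on at most K vertices, none of them isolated, with positive symmetric edge weights $w_{ij}$ and degrees $W_i=\sum_jw_{ij}$. Suppose there are points $y_i$, and vectors $v_{ij}$ on the oriented edges, with $v_{ij}-v_{ji}=y_j-y_i$. Assume that for some $\varepsilon\in(0,1]$:*

1. *$\sum_jw_{ij}\langle v_{ij},u\rangle^2\le\varepsilon W_i$ for every i and every unit vector u;*
2. *$\|v_{ij}+\alpha v_{ji}\|\le b$ on every oriented edge;*
3. *$\langle v_{ij},v_{ij}-v_{ji}\rangle\ge a$ on every oriented edge.*

*Then $\ln(1/\varepsilon)\le2\sqrt{\ln K\,\ln(1/\beta)}+C$, where C depends only on a, b and β.*

*Proof.* Let $A_{ij}=w_{ij}/\sqrt{W_iW_j}$, with zero entries off the edges. This matrix is symmetric, has nonnegative entries, and is similar to a stochastic matrix. Let $\lambda_r$ be its eigenvalues and $\varphi_r$ an orthonormal eigenbasis. For even N, the trace $Z_N=\operatorname{tr}A^N$ lies in $[1,K]$.

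Define a matrix with vector entries by $V_{ij}=A_{ij}v_{ij}$. In products containing two such matrices, the vector entries are multiplied by the inner product. Write
$$\hat V_{rs}=\sum_{i,j}\varphi_r(i)V_{ij}\varphi_s(j).$$
Fix $k\ge1$, and put $N=2k$, $Z=Z_{N+2}$ and $\theta=\sqrt{\varepsilon Z_N/Z}$. We will show that $\theta>\beta^k$ for all large k.

*Step 1: columns.* For a unit vector u, Cauchy–Schwarz and Assumption 1 give
$$\Big\langle\sum_jV_{ij}\varphi_s(j),u\Big\rangle^2\le\varepsilon\sum_j\frac{w_{ij}\varphi_s(j)^2}{W_j}.$$
Take the supremum over u and sum over i. By Parseval's identity, $\sum_r\|\hat V_{rs}\|^2\le\varepsilon$ for each s. Consequently
$$\sum_{r,s}\|\hat V_{rs}\|^2\lambda_s^N\le\theta^2Z.\tag{4}$$

*Step 2: rows.* By Assumption 2, the matrix $U=V+\alpha V^{\mathsf T}$ satisfies $\|U_{ij}\|\le bA_{ij}$. Since A has nonnegative entries,
$$\sum_{r,s}\|\hat V_{rs}+\alpha\hat V_{sr}\|^2\lambda_r^N=\operatorname{tr}(A^NUU^{\mathsf T})\le b^2Z.$$
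The triangle inequality and (4) yield
$$\sum_{r,s}\|\hat V_{rs}\|^2\lambda_r^N\le(b+\theta)^2Z.\tag{5}$$

*Step 3: closed walks.* Along a closed walk $i_0,i_1,\dots,i_{N+2}=i_0$, the increments $y_{i_{t+1}}-y_{i_t}$ sum to zero. Take the inner product of this sum with $v_{i_0i_1}$. Assumption 3 gives
$$a\le\sum_{t=1}^{N+1}\langle v_{i_0i_1},\,v_{i_{t+1}i_t}-v_{i_ti_{t+1}}\rangle.$$
Multiply by the product of the entries of A along the walk, and sum over all closed walks:
$$aZ\le\sum_{t=0}^N\operatorname{tr}\big(VA^t(V^{\mathsf T}-V)A^{N-t}\big)
=\sum_{t=0}^N\sum_{r,s}\big(\|\hat V_{rs}\|^2-\langle\hat V_{rs},\hat V_{sr}\rangle\big)\lambda_s^t\lambda_r^{N-t}.$$
By Hölder's inequality, (4) and (5),
$$\sum_{r,s}\|\hat V_{rs}\|^2|\lambda_s|^t|\lambda_r|^{N-t}\le(b+\theta)^2\Big(\frac\theta{b+\theta}\Big)^{t/k}Z.$$
For the mixed term, use $|\lambda_s|^t|\lambda_r|^{N-t}\le\frac tN\lambda_s^N+(1-\frac tN)\lambda_r^N$ and the symmetry in r and s. For each t, its absolute value is at most
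$$\sum_{r,s}\|\hat V_{rs}\|\,\|\hat V_{sr}\|\,\lambda_s^N\le\theta(b+\theta)Z,$$
by Cauchy–Schwarz, (4) and (5). Altogether,
$$a\le(b+\theta)^2\sum_{t=0}^{2k}\Big(\frac\theta{b+\theta}\Big)^{t/k}+(2k+1)\theta(b+\theta).\tag{6}$$

Suppose $\theta\le\beta^k$, and let k be so large that $\beta b^{-1/k}<1$. Then the right side of (6) is at most
$$\frac{(b+\beta^k)^2}{1-\beta b^{-1/k}}+(2k+1)\beta^k(b+1).$$
This tends to $b^2/(1-\beta)<a$ as $k\to\infty$. Hence there is a $k_0=k_0(a,b,\beta)$ such that
$$Z_{2k}/Z_{2k+2}>\beta^{2k}/\varepsilon\qquad\text{for all }k\ge k_0.\tag{7}$$

*Step 4: multiplying the ratios.* Put $z=\ln(1/\varepsilon)$, $g=\ln(1/\beta)$ and $T=\lfloor z/(2g)\rfloor$. If $T\le k_0$, then $z\le2g(k_0+1)$ and we are done. Otherwise multiply (7) over $k_0\le k<T$. Since $Z_{2k_0}/Z_{2T}\le K$,
$$\ln K\ge(T-k_0)z-gT^2\ge\frac{z^2}{4g}-(k_0+1)z.$$
It follows that $z\le2\sqrt{g\ln K}+4g(k_0+1)$. ∎

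**Theorem 6 (Subpolynomial bound)** *Fix $\rho\in(1/2,1/\sqrt2)$ and put $\alpha=1/(2\rho^2)-1\in(0,1)$. As $K\to\infty$,*
$$\ln\Lambda(K,\rho)\le(2+o(1))\sqrt{\ln K\,\ln(1/\alpha)}.$$

*Proof.* Fix $\beta\in(0,\alpha)$. For $\zeta\in(0,1/2)$ define $a,b>0$ by
$$a=\frac{1/2-\zeta}{(\rho+2\zeta)^2},\qquad b^2=(1+\alpha)^2-\frac{\alpha}{(\rho+2\zeta)^2}.$$
As $\zeta\to0$, we have $a\to1+\alpha$ and $b^2\to1-\alpha^2$. So we can fix ζ with $b^2<a(1-\beta)$.

If $\gamma>\zeta\Delta$ or $m<1$, then $\Delta M/\gamma$ is bounded independently of K. Assume neither holds, and take E from Proposition 2.

Let $w_{ij}=P(E_i\cap E_j)$ for $i\ne j$, so that $\sum_jw_{ij}=W_i$. Discard the indices with $W_i=0$. For $w_{ij}>0$, let $v_{ij}$ be the mean of $(x-c_i)/L$ on $E_i\cap E_j$. Then $\|v_{ij}\|\le1$ and $v_{ij}-v_{ji}=(c_j-c_i)/L$. We check the assumptions of Proposition 5.

By Jensen's inequality and (2),
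$$\sum_jw_{ij}\langle v_{ij},u\rangle^2\le W_i\int_0^12\tau\min\Big(1,\frac1{m\tau^2}\Big)d\tau=W_i\,\frac{1+\ln m}m.$$
This is Assumption 1 with $\varepsilon=(1+\ln m)/m$. Assumption 2 follows from $L\le(\rho+2\zeta)\Delta$ and the identity
$$\|v+\alpha v'\|^2=(1+\alpha)\|v\|^2+\alpha(1+\alpha)\|v'\|^2-\alpha\|v-v'\|^2.$$
Finally, on $E_i\cap E_j$ we have
$$\langle x-c_i,c_j-c_i\rangle\ge r(x)\big(r(x)/2-\gamma\big)\ge(1/2-\zeta)\Delta^2,$$
which gives Assumption 3.

We conclude that $\ln m-\ln(1+\ln m)\le2\sqrt{\ln K\ln(1/\beta)}+C$, where C depends only on ρ and β. By (1),
$$\limsup_{K\to\infty}\frac{\ln\Lambda(K,\rho)}{\sqrt{\ln K}}\le2\sqrt{\ln(1/\beta)}.$$
Now let β increase to α. ∎

**Clusters with unbounded noise.** To bound the whole tube, the radius condition is only needed for certain averages. Split $T_\gamma$ into pieces according to the pair $(i(x),j(x))$. If the mean of each piece of positive mass lies in $N_\rho$, then
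$$P(T_\gamma)\le\Lambda(K,\rho)\,\gamma/\Delta.$$
Indeed, collapse each piece to its mean, which still lies in $T_\gamma$ and in the same closed Voronoi cell. This lowers $Q(c)$ by the mass-weighted sum of the variances of the pieces. It lowers the cost of any other centers by at most that amount. So c remains optimal, and the definition of Λ applies.

## 4 Optimal clusterings with heavy tubes

### 4.1 From graphs to distributions

For lower bounds we must put mass near a boundary while keeping the centers globally optimal. One construction serves for all radii.

**Proposition 7 (Realizing a configuration)** *Let $c_1,\dots,c_{K_0}\in\mathbb R^d$ have minimal distance Δ, and consider a D-regular graph on them whose edges have length Δ. Suppose each edge $e=\{i,j\}$ carries a point $x_e$ with*
$$\|x_e-c_i\|=\|x_e-c_j\|=\rho\Delta<\|x_e-c_l\|\qquad(l\notin e).$$
*Suppose also that, for all i and u,*
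$$\sum_{e\ni i}\langle x_e-c_i,u\rangle^2\le B\rho^2\Delta^2\|u\|^2.$$
*Then for every $K\ge K_0$ and all sufficiently small γ, there is a finitely supported P on $\mathbb R^d$ with a unique K-means optimum, of minimal center distance Δ, such that*
$$P(N_\rho)=1,\qquad P(T_\gamma)\ge\frac{D}{4B\rho^2}\,\frac\gamma\Delta.$$

*Proof.* First let $K=K_0$. For each edge e and endpoint i, place mass $w=\gamma/(3B\rho^2\Delta K_0)$ at
$$y_{e,i}=x_e+\frac{2\gamma}\Delta(c_i-x_e).$$
This point is in cell i, at distance γ from the bisector of e. Place mass $1/K_0-Dw$ at a point $z_i$, chosen so that $z_i$ and the points $y_{e,i}$ together have mean $c_i$. Then $z_i=c_i+O(\gamma)$. For small γ, all mass lies in $N_\rho$, and the tube has mass at least $K_0Dw=D\gamma/(3B\rho^2\Delta)$.

We show that c is the unique optimum. Since $Q(c)=O(\gamma)$, every optimum has a center within $O(\sqrt\gamma)$ of each $z_i$. After relabeling, it is $c+\eta$ with $\|\eta\|^2=\sum_i\|\eta_i\|^2=O(\gamma)$. For small γ it assigns $z_i$ to i, and $y_{e,i}$ to an endpoint of e. Therefore
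$$Q(c+\eta)-Q(c)=\frac{\|\eta\|^2}{K_0}-w\sum_{e}\sum_{i\in e}(\xi_{e,i}-2\Delta\gamma)_+,$$
where, for $e=\{i,j\}$ and as $\gamma\to0$,
$$\xi_{e,i}=-2\langle x_e-c_i,\eta_i\rangle+2\langle x_e-c_j,\eta_j\rangle+o(1)\|\eta\|.$$
The assumption gives $\sum_{e,i}\xi_{e,i}^2\le(16B\rho^2\Delta^2+o(1))\|\eta\|^2$. Using $(\xi-2\Delta\gamma)_+\le\xi^2/(8\Delta\gamma)$, we get
$$Q(c+\eta)-Q(c)\ge\Big(\frac13-o(1)\Big)\frac{\|\eta\|^2}{K_0}.$$
Hence $\eta=0$ for small γ.

For $K>K_0$, multiply all masses by $3/4$ and share the rest among $K-K_0$ new atoms. If these are far enough from each other and from the old support, each must form a cluster by itself. The other centers are then unchanged. ∎

### 4.2 Four configurations

**Example 1 (Simplex)** Take the standard basis $e_1,\dots,e_k$ of $\mathbb R^k$, the complete graph, and $x_{\{i,j\}}=e_i+e_j$. The vectors $x_{\{i,j\}}-e_i=e_j$ are orthonormal. Thus $\rho=1/\sqrt2$, $D=k-1$ and $B=1$.

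**Example 2 (Cube)** Take the vertices and edges of $\{0,1\}^k$, and let $x_e$ be the midpoint of e. Then $K_0=2^k$, $\rho=1/2$, $D=k$ and $B=1$.

The other two examples share a form. Let $\mathcal G$ be a finite multiplicative group of functions from a finite probability space to the complex unit circle. We regard them as unit vectors for the real inner product $\operatorname{Re}\mathbb E f\overline{f'}$. Suppose that for some $\alpha\in(0,1)$:

- $\operatorname{Re}\mathbb Ef\le\alpha$ for all $f\in\mathcal G\setminus\{1\}$;
- there are pairwise independent $g_1,\dots,g_J\in\mathcal G$ with $\mathbb Eg_l=\alpha$.

Use $\mathcal G$ as the set of centers, so that $\Delta^2=2-2\alpha$. Join f to each $f'=fg_l^{\pm1}$, and put $x_{\{f,f'\}}=(f+f')/(1+\alpha)$. This point has inner product 1 with f and $f'$, and at most $2\alpha/(1+\alpha)<1$ with every other center. Moreover,
$$x_{\{f,f'\}}-f=\frac{f\,(g_l^{\pm1}-\alpha)}{1+\alpha}.$$
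These vectors have squared norm $(1-\alpha)/(1+\alpha)$. By independence, those with different l are orthogonal. Proposition 7 therefore applies with $B=2$ and $D\ge J$, and gives
$$\rho^2=\frac1{2(1+\alpha)},\qquad\frac\Delta\gamma P(T_\gamma)\ge\frac J4\qquad\text{for every }K\ge|\mathcal G|.\tag{8}$$

Both groups below are classical. The first consists of stabilizer states, which are closely related to the Barnes–Wall lattices (see Nebe et al., 2001). The second underlies the short code of Barak et al. (2015).

**Example 3 (Quadratic phases)** Let q be prime, $\omega=e^{2\pi\mathrm i/q}$ and $\alpha=q^{-1/2}$. We define a function φ on $\mathbb F_q$ with mean α. For odd q, let $\phi(t)$ be $\omega^{t^2}$ times a suitable fourth root of unity, which exists by the evaluation of the quadratic Gauss sum. For $q=2$, let $\phi(0)=e^{\mathrm i\pi/4}$ and $\phi(1)=e^{-\mathrm i\pi/4}$.

Choose one nonzero vector z from each line through the origin of $\mathbb F_q^k$, and put $g_z(u)=\phi(z\cdot u)$. These $J\ge q^{k-1}$ functions are pairwise independent under the uniform distribution. Let $\mathcal G$ be the group they generate.

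For odd q, each element is a fourth root of unity times ω raised to a quadratic form. For $q=2$, regarding coordinates as the integers 0 and 1,
$$g_z(u)=e^{\mathrm i\pi/4}\,(-\mathrm i)^{\sum_lz_lu_l}\,(-1)^{\sum_{l<l'}z_lz_{l'}u_lu_{l'}}.$$
Counting coefficients gives $|\mathcal G|\le8q^{k(k+3)/2}$ in both cases.

It remains to check that $\operatorname{Re}\mathbb Ef\le\alpha$ for $f\ne1$. A constant f is a fourth root of unity, or an eighth root if $q=2$, so the bound holds. Now let f be nonconstant. For each y, the function $u\mapsto f(u+y)\overline{f(u)}$ is a unit multiple of a character $\chi_y$, and $y\mapsto\chi_y$ is a homomorphism. This is true for the generators and is preserved by products. If H is the kernel, averaging over u and y gives $|\mathbb Ef|^2\le|H|/q^k$. For a proper subgroup H this is at most $1/q=\alpha^2$. Otherwise $f/f(0)$ is a nontrivial character, and $\mathbb Ef=0$.

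**Example 4 (Reed–Muller codes)** Fix $s\ge2$ and let k be a multiple of s. Let $\mathcal G$ consist of the functions $(-1)^p$ on $\mathbb F_2^k$ with $\deg p\le s$. Then $|\mathcal G|\le2^{(k+1)^s}$. A nonzero polynomial function of degree at most s equals 1 on at least a $2^{-s}$ fraction of the points (MacWilliams and Sloane, 1977, Chapter 13). So the first condition holds with $\alpha=1-2^{1-s}$.

Identify $\mathbb F_2^k$ with $\mathbb F_{2^s}^{k/s}$. For one nonzero z on each line through the origin, let $g_z(u)=-1$ if $z\cdot u=0$, and $g_z(u)=1$ otherwise. The set $\{z\cdot u=0\}$ has codimension s over $\mathbb F_2$, so $g_z\in\mathcal G$ and $\mathbb Eg_z=\alpha$. These $J\ge2^{k-s}$ functions are pairwise independent.

**Theorem 8 (Lower bounds)** *In each case below, there are $\gamma>0$ and a finitely supported P with a unique K-means optimum for which $\Delta P(T_\gamma)/\gamma$ is at least the stated value. In Parts 2–5 the dimension is unrestricted and $P(N_\rho)=1$.*

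1. *$\kappa/4$, in any given dimension d.*
2. *$(K-1)/2$, if $\rho\ge1/\sqrt2$.*
3. *$\lfloor\log_2K\rfloor$, if $\rho\ge1/2$.*

*For $1/2<\rho<1/\sqrt2$, $\alpha=1/(2\rho^2)-1$ and sufficiently large K:*

4. *$\exp\big(\sqrt{2\ln K\ln q}-C_q\big)$, if q is a prime with $q\le\alpha^{-2}$.*
5. *$\exp\big(c_s(\ln K)^{1/s}\big)$ with $c_s>0$, if $s\ge2$ is an integer with $1-2^{1-s}\ge\alpha$.*

*In particular, if $\alpha^{-2}$ is a prime, then*
$$\ln\Lambda(K,\rho)=(2+o(1))\sqrt{\ln K\,\ln(1/\alpha)}.$$

*Proof.* A distribution with $P(N_\rho)=1$ keeps this property when ρ increases. Parts 2 and 3 follow from Proposition 7 with Examples 1 and 2. For Part 1, use Example 1 with $k=\min(d,K)$ if $d\ge2$, and Example 2 with $k=1$ if $d=1$.

For Part 4, take the largest k with $8q^{k(k+3)/2}\le K$ in Example 3. Then $k=\sqrt{2\ln K/\ln q}-O(1)$, and (8) gives the bound. For Part 5, take the largest multiple k of s with $2^{(k+1)^s}\le K$ in Example 4.

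The last statement combines Part 4, for $q=\alpha^{-2}$, with Theorem 6. ∎

## 5 Consequences for stability

We now use the setting of Ben-David and von Luxburg (2008). The distribution lives on a compact set $\mathcal X\subset\mathbb R^d$ and has a unique optimal clustering $f^*$. The clusterings $f_n$ and $f_n'$ are global K-means optima of independent samples of size n, with ties between optimal partitions broken uniformly at random. The instability is
$$\mathrm{InStab}(n,P)=\mathbb E\min_\pi P\big(f_n\ne\pi(f_n')\big),$$
where π ranges over permutations of the labels.

The boundary of a clustering is its set of discontinuities in $\mathcal X$. The distance $D_{\rm boundary}(f,g)$ is the infimum of the γ for which f and g induce the same partition outside the γ-neighborhood of the boundary of f, and also outside that of g. For $f^*$, this neighborhood is contained in $T_\gamma$. Their Proposition 2 therefore shows that
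$$\Pr\big(D_{\rm boundary}(f_n,f^*)\le\gamma\big)\ge1-\delta\tag{9}$$
implies $\mathrm{InStab}(n,P)\le2\delta+2P(T_\gamma)$.

Our upper bounds can be substituted directly. Sharpness needs a further argument, because the points of a heavy tube need not change their labels.

**Theorem 9 (Instability from boundary fluctuations)**

1. *If (9) holds, then $\mathrm{InStab}(n,P)\le2\delta+12\kappa\gamma/\Delta$. If also $P(N_\rho)=1$, the factor $12\kappa$ can be replaced by $2\Lambda(K,\rho)$.*
2. *Let $0<\delta<1$ and $0<\gamma\le1/(32(K-1))$. There is a compact $\mathcal X\subset\mathbb R^K$ such that, for every sufficiently large n, some P on $\mathcal X$ (depending on n) has a unique optimum with $\Delta\ge1$, satisfies (9), and has*
$$\mathrm{InStab}(n,P)\ge(K-1)\gamma/192.$$

Thus boundaries that move by only $O(1/K)$ can change a constant fraction of the labels.

*Proof.* Part 1 follows from Theorem 3 and the definition of Λ.

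For Part 2, call the points $e_i$ *vertices* and the points $e_i+e_j$, $i\neq j$, *corners*. Let $\mathcal X$ be the union of the segments $[e_i,e_i+e_j]$. Put $\mu=(K-1)\gamma/64\le1/2048$. Let $P_0$ spread mass $1-\mu$ uniformly over the vertices and mass μ uniformly over the corners. Let $\mathcal N$ be the set of distributions on these atoms whose weights are within a factor 2 of those of $P_0$. In $\mathcal N$, each vertex has mass at least $1/(4K)$ and each corner at most $4\mu/(K(K-1))$.

*Step 1: every optimum for a distribution in $\mathcal N$ has a center within $1/4$ of each vertex.* Suppose $t\ge1$ vertices have no such center. The other vertices have distinct nearest centers, which leaves t spare centers. Move these onto the t vertices. This saves at least $t/(64K)$ on the vertices.

Afterwards every corner is within $5/4$ of a center. So a corner can become more expensive only if it was within $5/4$ of a spare center. Let H be the set of corners within $5/4$ of a given point, viewed as a graph on the K vertices. If H is nonempty, the variance of its uniform distribution satisfies
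$$\frac{25}{16}\ge2-\frac{\sum_i\deg_H(i)^2}{|H|^2}\ge2-\frac{2(K-1)}{|H|}.$$
Hence $|H|<5(K-1)$. The total loss on the corners is at most $t\cdot(20\mu/K)\cdot(25/16)<t/(64K)$, which contradicts optimality.

*Step 2: any two such optima have $D_{\rm boundary}\le\gamma$.* Label the centers by their vertices. For $0\le t\le1$ we have $\sqrt{2+t^2}-1/4>t+1/4$, so the point $x=e_i+te_j$ has label i or j. In particular, $c_i$ is the mean of $e_i$ and some adjacent corners.

Write $c_i=e_i+\eta_i$ and $s=16\mu/(K-1)=\gamma/4$. The i-th coordinate of $\eta_i$ is zero, and the others lie in $[0,s]$. Thus $\|\eta_i\|^2\le(K-1)s^2\le s\le1/128$. This gives $\Delta\ge1$ and
$$\|x-c_j\|^2-\|x-c_i\|^2\ge2(1-t)-3s.$$
So x has label i whenever $t\le1-2s$. The rest of $\mathcal X$ is covered by one short path through each corner. Each path has length $4s=\gamma$ and differently labeled ends, so it contains a boundary point. This proves the claim.

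*Step 3: the corners change labels.* Under $P_0$, the empirical distribution lies in $\mathcal N$ with probability tending to 1. This event is invariant under permuting coordinates. Conditionally on it, each corner $e_i+e_j$ therefore has label i or j with probability $1/2$ each. When both samples satisfy the event, their clusterings disagree on expected mass $\mu/2$.

Relabeling cannot reduce the disagreement. A permutation that moves t labels mismatches vertex mass $t(1-\mu)/K$ and repairs corner mass at most $2t\mu/K$. So for large n, we have $\mathrm{InStab}(n,P_0)>\mu/3$, and the empirical distribution lies in $\mathcal N$ with probability greater than $1-\delta$.

*Step 4: uniqueness.* For fixed n, both strict inequalities survive small changes of the weights. The cost of a partition of the atoms is a homogeneous rational function of the weights. Different partitions give different functions, as one sees by sending all but two weights to zero. Weights with a unique optimum are therefore dense. Choose such a $P\in\mathcal N$ close enough to $P_0$. Step 2 then gives (9). ∎

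**A correction to an earlier example.** Example 1 of Ben-David and von Luxburg (2008) puts mass 0.4 on each segment $\{\pm1\}\times[-1,1]$ and mass 0.1 on each point $(\pm0.01,0)$. It takes the split along the vertical axis to be 2-means optimal. That split has $\Delta=1.604$ and $P(T_{0.01})=0.2$, while Theorem 3 allows less than 0.04. Indeed, assigning both middle points to the same side lowers the horizontal part of the cost from about 0.157 to about 0.133 and leaves the vertical part unchanged. So, with the stated parameters, the example does not exhibit a stable optimum with a heavy tube. Their Example 2 is not Euclidean and is not affected.

## 6 Discussion

For globally optimal K-means, the tube term in the stability bound can always be replaced by a multiple of γ/Δ. In high dimension, the size of that multiple depends strongly on how far the clusters reach. It is logarithmic in K at radius Δ/2, exceeds every power of $\log K$ at any larger fixed ratio, and becomes polynomial in K only at radius $\Delta/\sqrt2$.

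These are worst-case statements. The examples of Section 4 are discrete and use small γ, and the intermediate ones need high dimension. Theorem 9 assumes control of the boundary fluctuations and does not say how many samples achieve it. It is thus consistent with the absence of distribution-free convergence rates observed by Ben-David and von Luxburg.

Two gaps remain. When $\alpha^{-2}>2$ is not a prime, our upper and lower bounds on $\ln\Lambda$ differ by a constant factor. For $1/2<\rho<\rho_0$, we do not know whether $\ln\Lambda$ has order $\sqrt{\log K}$. Quadratic phases do not reach these radii, and the higher-degree codes that do reach them give weaker lower bounds.
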